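# ROBUST INVERSE REINFORCEMENT LEARNING WITHOUT AN ERROR FLOOR UNDER ADAPTIVE STATE PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theorem for State-Adversarial Max-Margin IRL (SAMM-IRL) has two restrictions. It reaches only accuracies $\varepsilon>2\varepsilon_0$, where $\varepsilon_0$ measures the perturbation, and it concerns one frozen adversary. We remove both. Our observer never sees true states, rewards or the attack strategy, but it may choose the perturbation under which the expert demonstrates. For every $\varepsilon>0$, it comes within $\varepsilon$ of the expert's worst-case value against an adversary that re-optimizes after each update. With $k$ features and discount $\gamma$, it needs $O\big(\frac{k^2}{(1-\gamma)^2\varepsilon^2}\log\frac{2\sqrt k}{(1-\gamma)\varepsilon}\big)$ trajectories, whatever the size of the perturbations and of the state space. We prove that this order is optimal for arbitrary adaptive attacks, and that the floor persists if the observer cannot choose the demonstrations.

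## 1 INTRODUCTION

In a State-Adversarial Markov Decision Process (SA-MDP), an adversary alters what the agent sees, while rewards and transitions depend on the true state. Inverse reinforcement learning (IRL) then faces two obstacles. Features computed from observations are biased. Moreover, matching the expert under one attack says little about performance under another.

The paper *Robust Inverse Reinforcement Learning under State Adversarial Perturbations*, cited below as [S], introduces SAMM-IRL for this problem. Its main guarantee, Theorem 4, freezes the adversary trained against the expert. The bias enters as an error floor $2\varepsilon_0$, which [S] regards as inherent.

We show that the bias can be paid for in samples, even when the attacks are unknown and changing. If attacks aimed at different rewards produce different observations, the observer learns which rewards to defend. If they produce the same observations, one demonstration evaluates the expert against all of them at once. A single inequality covers both cases. It leads to an algorithm whose error tends to zero at a rate independent of the numbers of states and actions.

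## 2 RELATED WORK

Abbeel & Ng (2004) introduced max-margin feature matching, and Syed & Schapire (2007) treated it as a game against a reward player. Zahavy et al. (2020) sharpened the iteration bounds through Frank–Wolfe methods, including a linear rate that depends on the feature polytope. These methods need the true features and a fixed environment. Run on perturbed features, they inherit the floor of [S]. IRL with a known observation model can remove the bias by filtering (Choi & Kim, 2011), but an unknown, adaptive attack provides no such model.

SA-MDPs are due to Zhang et al. (2020). Kaplowitz et al. (2026) compute history-dependent equilibria when the reward is given. The closest guarantees against re-optimizing opponents come from multi-agent imitation. Freihaut et al. (2025) show that passive demonstrations can be insufficient, and obtain an $\varepsilon^{-2}$ rate with a queryable expert at a cost polynomial in the numbers of states and actions. Viano et al. (2026) extend this to linear Markov games. Those works assume observed states. Unlike ours, they need neither known dynamics nor episodes against the attacker.

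Our conclusion has the form of approachability with partial monitoring (Perchet, 2011), with a target set that is itself unknown. The algorithm follows exploration by optimization (Lattimore & Szepesvári, 2020), in which estimators and actions are chosen jointly by a minimax argument. Lemma 3 adapts the Hellinger analysis of that method by Foster et al. (2022). Lemma 1 is inspired by the cut-and-paste lemma of Bar-Yossef et al. (2004), and the weight update is that of Cesa-Bianchi et al. (2007). Our contribution is the bound on the unobservable imitation error through two observable trajectories, together with the resulting upper and lower bounds.

## 3 BACKGROUND

### 3.1 STATE-ADVERSARIAL MDP

The model has finite sets $\mathcal S$ and $\mathcal A$, nonempty perturbation sets $B(s)\subseteq\mathcal S$, transitions $P$, an initial law $P_0$, a discount $\gamma\in(0,1)$ and features $\phi:\mathcal S\to[0,1]^k$. The observer knows all of these. The reward is $\langle w^*,\phi(s)\rangle$, where $w^*$ is unknown and $\|w^*\|\le1$. Unmarked norms are Euclidean.

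At step $n$ the adversary, who sees the whole history, displays $O_n\in B(S_n)$. The agent chooses $A_n$ using the displays so far and its own past actions. Both may randomize. Put

$$\mu(\pi,\nu)=\mathbb E_{\pi,\nu}\sum_{n\ge0}\gamma^n\phi(S_n),\qquad \mathcal C=\Big[0,\frac1{1-\gamma}\Big]^k,\qquad D=\operatorname{diam}\mathcal C=\frac{\sqrt k}{1-\gamma}.$$

Let $\varepsilon_0$ satisfy

$$\|\phi(s)-\phi(o)\|\le(1-\gamma)\varepsilon_0\qquad\text{for all }s\text{ and all }o\in B(s).\tag{1}$$

For $L$-Lipschitz features and perturbations of size $\delta$, as in [S], one can take $\varepsilon_0=L\delta/(1-\gamma)$. Condition (1) always holds with $\varepsilon_0=D$, so we assume $\varepsilon_0\le D$.

### 3.2 RECORDS AND MIXTURES

Fix a horizon $H$. The *record* of an episode is $\tau=(o_n,a_n)_{n<H}$, and its hidden states are $\mathbf s=(s_n)_{n<H}$. Their joint law factors as

$$\Pr(\mathbf s,\tau)=\pi(\tau)\,\nu(\mathbf s,\tau).\tag{2}$$

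Here $\pi(\tau)$ is the product of the action probabilities, and $\nu(\mathbf s,\tau)$ is the product of the initial, transition and display probabilities. With $\nu(\tau)=\sum_{\mathbf s}\nu(\mathbf s,\tau)$, the record has law $\mathsf P_{\pi,\nu}(\tau)=\pi(\tau)\nu(\tau)$. Define

$$\Phi(\mathbf s)=\sum_{n<H}\gamma^n\phi(s_n),\qquad \tilde\Phi(\tau)=\sum_{n<H}\gamma^n\phi(o_n).$$

Their means are the truncated *actual* and *believed* feature expectations, $\mu^H(\pi,\nu)$ and $\tilde\mu^H(\pi,\nu)$.

A *mixture* privately draws one of finitely many strategies at the start of the episode. Its factor in (2) is the corresponding average. Thus all the expectations above are affine in each strategy.

**Assumption 1.** *The observer knows a policy class $\Pi$ containing the expert $\pi_E$, and a threat set $\mathcal N$ of adversaries. Both are closed under mixtures, and their factors in (2) form compact sets at the horizon used.*

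For example, $\Pi$ may consist of all policies or of mixtures of stationary policies. The set $\mathcal N$ may consist of all adversaries, of mixtures of a finite list, or of one adversary. Define

$$\rho(\pi)=\inf_{\nu\in\mathcal N}\langle w^*,\mu(\pi,\nu)\rangle,\qquad K_E=\{\mu(\pi_E,\nu):\nu\in\mathcal N\}.$$

The worst-case value $\rho$ is concave under mixtures, and $K_E$ is convex. For stationary $\pi$ and unrestricted $\mathcal N$, $\rho$ is the Resilient State Optimality (RSO) objective of [S].

### 3.3 THE SAMM-IRL GUARANTEE

Theorem 4 of [S] fixes an adversary $\nu^*$ and assumes exact believed feature expectations. For $\varepsilon>2\varepsilon_0$, it states that $\|\mu(\pi,\nu^*)-\mu(\pi_E,\nu^*)\|\le\varepsilon$ is reached in

$$O\Big(\frac{k^2}{(1-\gamma)^2(\varepsilon-2\varepsilon_0)^2}\log\frac1{\varepsilon-2\varepsilon_0}\Big)$$

iterations. Its derivation also has a factor $k/(1-\gamma)$ inside the logarithm.

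## 4 ADAPTIVE ADVERSARIES AND THE PROBING IRL ALGORITHM

### 4.1 Interaction Model

Iteration $t$ has three steps.

1. The observer chooses a policy $\pi_t\in\Pi$ and a *probe* $\xi_t\in\mathcal N$.
2. The attacker, knowing these choices and the past, secretly chooses any $\nu_t\in\mathcal N$.
3. The observer receives one record $\tau_t\sim\mathsf P_{\pi_t,\nu_t}$ of its own and one expert record $\tau_t^E\sim\mathsf P_{\pi_E,\xi_t}$.

A probe can be run by showing simulated observations to the expert. When $\mathcal N=\{\nu^*\}$, it is an ordinary demonstration.

### 4.2 Choosing the Policy and the Probe

Let $W$ be a finite subset of the unit ball and $\sigma$ a positive probability vector on $W$. Let $u\in\mathbb R^k$, $\eta>0$ and $\psi(x)=x-4x^2$.

**Definition 1** (Design). *A design consists of a policy $\pi\in\Pi$, adversaries $\xi$ and $(\xi_w)_{w\in W}$ in $\mathcal N$, a point $m\in\mathcal C$, and scores $f_w(\tau),g_w(\tau)\in[-\frac14,\frac14]$ satisfying*

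$$\sum_w\sigma_wf_w(\tau)\le0,\qquad\sum_w\sigma_wg_w(\tau)\le0\qquad\text{for every }\tau.\tag{3}$$

*It is valid for $(\sigma,u)$ if, for all $w\in W$, $\pi'\in\Pi$ and $\nu'\in\mathcal N$,*

$$\begin{aligned}\langle w,\mu^H(\pi',\xi_w)-\mu^H(\pi,\nu')\rangle\le{}&\langle w-u,\tilde\mu^H(\pi',\xi)-m\rangle\\&+\frac{\mathbb E_{\pi',\xi}\psi(f_w)+\mathbb E_{\pi,\nu'}\psi(g_w)}{\eta}+1024\,\eta\varepsilon_0^2.\end{aligned}\tag{4}$$

Take $\pi'$ to be the expert and $\nu'$ the real attack. The left side of (4) then bounds the observer's shortfall from the expert's worst-case value under reward $w$, at horizon $H$. The right side is the mean of a quantity computed from the two records. The adversaries $\xi_w$ are never run.

### 4.3 Probing IRL Algorithm

Given $0<\varepsilon\le D$ and $0<\zeta<1$, choose $H$ with $\gamma^HD\le\varepsilon/4$. Let $W$ be an $\varepsilon/(4D)$-net of the unit ball with $|W|\le(9D/\varepsilon)^k$. Set

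$$\frac1\eta=1536D+\frac{8192\varepsilon_0^2}{\varepsilon},\qquad T=\Big\lceil\max\Big\{\frac{256D^2}{\varepsilon^2}\log\frac4\zeta,\ \frac8{\eta\varepsilon}\log\frac{4|W|^2}\zeta\Big\}\Big\rceil.\tag{5}$$

---

**Algorithm 1** Probing IRL in SA-MDPs

Start with $\sigma_1$ uniform on $W$ and $u_1=0$. For $t=1,\dots,T$:

1. Choose a design $(\pi_t,\xi_t,(\xi_{t,w}),m_t,f_t,g_t)$ that is valid for $(\sigma_t,u_t)$.
2. Deploy $\pi_t$, probe the expert with $\xi_t$, and receive $\tau_t$ and $\tau_t^E$.
3. Put $X_{t,w}=f_{t,w}(\tau_t^E)+g_{t,w}(\tau_t)$ and $\sigma_{t+1,w}\propto\sigma_{t,w}(1+X_{t,w})$.
4. Put $z_t=\tilde\Phi(\tau_t^E)-m_t$. Let $u_{t+1}$ be the projection of $u_t+z_t/(D\sqrt T)$ onto the unit ball.

Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$.

---

### 4.4 THEORETICAL ANALYSIS

Write $h^2(\mathsf P,\mathsf Q)=\sum(\sqrt{\mathsf P}-\sqrt{\mathsf Q})^2$. The first lemma compares an actual feature difference under one adversary with a believed difference under another. It replaces the fixed bias in [S] by an error that vanishes as the record laws approach each other.

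**Lemma 1** (Exchange Inequality). *For policies $\pi_0,\pi_1$ and adversaries $\nu_0,\nu_1$, let the subscript $ij$ refer to $(\pi_i,\nu_j)$. Put $\beta=h^2(\mathsf P_{10},\mathsf P_{00})+h^2(\mathsf P_{01},\mathsf P_{00})$. Then*

$$\big\|(\mu^H_{11}-\mu^H_{01})-(\tilde\mu^H_{10}-\tilde\mu^H_{00})\big\|\le\varepsilon_0\sqrt{8\beta}+3D\beta.$$

*Proof.* See Appendix A.1.1. ∎

**Lemma 2** (Existence of Valid Designs). *If $\eta\le1/(1536D)$, a valid design exists for every $(\sigma,u)$.*

*Proof.* See Appendix A.1.2. ∎

**Theorem 1** (Iteration Bound Without a Floor). *Under Assumption 1, for every expert and every adaptive attacker, Algorithm 1 satisfies*

$$\operatorname{dist}\Big(\frac1T\sum_{t=1}^T\mu(\pi_t,\nu_t),\ K_E\Big)\le\varepsilon\tag{6}$$

*with probability at least $1-\zeta$. It uses two trajectories per iteration, and*

$$T=O\left(\frac{D^2}{\varepsilon^2}\log\frac2\zeta+\Big(\frac{\varepsilon_0^2}{\varepsilon^2}+\frac D\varepsilon\Big)\Big(k\log\frac{2D}\varepsilon+\log\frac1\zeta\Big)\right).\tag{7}$$

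*Proof.* See Appendix A.1.3. ∎

**Corollary 1.** *Each of the following holds with probability at least $1-\zeta$.*

*(a) Frozen, known adversary. If $\mathcal N=\{\nu^*\}$, then $\|\mu(\hat\pi,\nu^*)-\mu(\pi_E,\nu^*)\|\le\varepsilon$.*

*(b) Frozen, hidden adversary. Suppose every $\nu_t$ equals an optimal adversary $\nu^*$ for the expert, and the observer knows only its observable factors $\nu^*(\tau)$. Then ordinary demonstrations under $\nu^*$ suffice to obtain $\langle w^*,\mu(\hat\pi,\nu^*)\rangle\ge\langle w^*,\mu(\pi_E,\nu^*)\rangle-\varepsilon$.*

*(c) Re-optimizing adversary. If $\langle w^*,\mu(\pi_t,\nu_t)\rangle\le\rho(\pi_t)+\varepsilon'$ for all $t$, then*

$$\rho(\hat\pi)\ge\rho(\pi_E)-\varepsilon-\varepsilon'.$$

*Proof.* Part (a) is (6). In general, (6) gives

$$\frac1T\sum_t\langle w^*,\mu(\pi_t,\nu_t)\rangle\ge\rho(\pi_E)-\varepsilon.\tag{8}$$

For (b), let $\mathcal N$ consist of all adversaries with $\nu(\tau)=\nu^*(\tau)$ for every $\tau$. This set satisfies Assumption 1, and every probe has the record law of an ordinary demonstration. Now apply (8). Part (c) follows from (8) and the concavity of $\rho$. ∎

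Part (a) is the conclusion of Theorem 4 of [S], for a mixture as in Abbeel & Ng (2004), without the condition $\varepsilon>2\varepsilon_0$. That part alone could also be obtained by filtering. The main gain is (c): against a best-responding attacker, an RSO-optimal expert yields an $\varepsilon$-RSO-optimal observer.

## 5 LOWER BOUNDS AND DISCUSSION

### 5.1 OPTIMALITY OF THE RATE

**Theorem 2** (Lower Bound). *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $\gamma\ge\frac12$, $0<\varepsilon_0\le D$ and $0<\varepsilon\le c\varepsilon_0$. Suppose an algorithm uses $T$ iterations of Section 4.1 and provides one of these guarantees, with probability at least $2/3$, on every instance satisfying (1):*

*(i) conclusion (6), when $\mathcal N$ contains all adversaries;*

*(ii) a policy with $\rho(\hat\pi)\ge\rho(\pi_E)-\varepsilon$, when $\mathcal N$ consists of mixtures of a finite list of stationary adversaries and every $\nu_t$ is an exact best response in $\mathcal N$.*

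*Then*

$$T\ge c\left(\frac{D^2}{\varepsilon^2}+\Big(\frac{\varepsilon_0^2}{\varepsilon^2}+\frac D\varepsilon\Big)k\log\frac{\varepsilon_0}\varepsilon\right).$$

*Proof.* See Appendix A.2.1. ∎

At constant confidence, this differs from (7) only in the argument of one logarithm. The two bounds agree up to an absolute constant whenever $\varepsilon\le c\varepsilon_0^2/D$. In particular, for unrestricted perturbations ($\varepsilon_0=D$) and $\varepsilon\le cD$, the optimal number of iterations is

$$\Theta\Big(\frac{k^2}{(1-\gamma)^2\varepsilon^2}\log\frac{\sqrt k}{(1-\gamma)\varepsilon}\Big).$$

### 5.2 NECESSITY OF PROBES AND LIMITATIONS

**Proposition 1.** *Let $k=2$, let $0<\varepsilon_0\le D$, and allow all adversaries. Suppose an algorithm has unlimited demonstrations under an optimal adversary for the expert, and unlimited episodes against an exactly best-responding attacker, but no probes. Then on some instance satisfying (1), with an RSO-optimal expert, it has $\rho(\hat\pi)\le\rho(\pi_E)-\gamma\varepsilon_0/6$ with probability at least $1/2$.*

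*Proof.* See Appendix A.2.2. ∎

Our bounds count iterations and trajectories, not running time. Finding a design is a convex feasibility problem whose dimension is exponential in $H$ and $k$. Also, Theorem 2 does not exclude a faster rate when the attacker is promised to be an exact best response among *all* adversaries.

## 6 CONCLUSION

The perturbation level $\varepsilon_0$ determines how many trajectories robust IRL needs, but with probes it places no limit on accuracy. This remains true when attacks are hidden and adapt to the observer. Natural next steps are to compute designs efficiently in structured models and to allow unknown transitions.

## A PROOFS

### A.1 PROOFS OF THE RESULTS IN SECTION 4

#### A.1.1 PROOF OF LEMMA 1

By (2), the vector to be bounded is $R_1+R_2$, where

$$R_1=\sum_{\mathbf s,\tau}(\pi_1-\pi_0)(\tau)\,\nu_1(\mathbf s,\tau)\big(\Phi(\mathbf s)-\tilde\Phi(\tau)\big),\qquad R_2=\sum_\tau q(\tau)\tilde\Phi(\tau),$$

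and $q(\tau)=(\pi_1-\pi_0)(\tau)\,(\nu_1-\nu_0)(\tau)$.

By (1), $\|R_1\|\le\varepsilon_0\|\mathsf P_{11}-\mathsf P_{01}\|_1$. At each record,

$$(\pi_0-\pi_1)_+\nu_1\le(\pi_0-\pi_1)_+\nu_0+\pi_0(\nu_1-\nu_0)_+.$$

Probability laws satisfy $\|\mathsf P-\mathsf Q\|_1=2\sum(\mathsf P-\mathsf Q)_+\le2h(\mathsf P,\mathsf Q)$. Summing over records therefore gives

$$\|\mathsf P_{11}-\mathsf P_{01}\|_1\le\|\mathsf P_{10}-\mathsf P_{00}\|_1+\|\mathsf P_{01}-\mathsf P_{00}\|_1\le\sqrt{8\beta}.$$

Next, $q=\mathsf P_{11}-\mathsf P_{10}-\mathsf P_{01}+\mathsf P_{00}$ has total mass zero, and $\tilde\Phi$ takes values in $\mathcal C$. Hence $\|R_2\|\le D\sum_\tau(-q(\tau))_+$.

Consider a record with $\pi_1>\pi_0$ and $\nu_1<\nu_0$. Put $a=\sqrt{\pi_1}-\sqrt{\pi_0}$ and $b=\sqrt{\nu_0}-\sqrt{\nu_1}$. Then $\pi_1-\pi_0=a^2+2a\sqrt{\pi_0}$ and $\nu_0-\nu_1\le\min\{\nu_0,2b\sqrt{\nu_0}\}$. Thus

$$-q\le a^2\nu_0+4ab\sqrt{\pi_0\nu_0}\le3(a^2\nu_0+b^2\pi_0).$$

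The last bracket is this record's contribution to $\beta$. The other case with $q<0$ is symmetric. So $\|R_2\|\le3D\beta$. ∎

#### A.1.2 PROOF OF LEMMA 2

We first construct scores.

**Lemma 3.** *Let $\lambda$ be a probability vector on $W$, let $\mathsf P_w$ be laws on records, and put $\bar{\mathsf P}=\sum_w\lambda_w\mathsf P_w$. There are $f_w(\tau)\in[-\frac14,\frac14]$ with $\sum_w\sigma_wf_w(\tau)\le0$ for all $\tau$ and*

$$\sum_w\lambda_w\mathbb E_{\mathsf P_w}\psi(f_w)\ge\frac1{256}\sum_w\lambda_wh^2(\mathsf P_w,\bar{\mathsf P}).$$

*Proof.* Set $f_w(\tau)=0$ if $\bar{\mathsf P}(\tau)=0$. Otherwise define

$$\lambda^\tau_w=\frac{\lambda_w\mathsf P_w(\tau)}{\bar{\mathsf P}(\tau)},\qquad d_w=\frac{\lambda^\tau_w-\sigma_w}{\lambda^\tau_w+\sigma_w},\qquad f_w(\tau)=\frac{d_w}{16}.$$

Let $\Delta=\sum_w(\lambda_w^\tau+\sigma_w)d_w^2$. Termwise comparison shows $\Delta\ge h^2(\lambda^\tau,\sigma)$. We have $\sum_w(\lambda^\tau_w+\sigma_w)d_w=0$ and $\sum_w(\lambda^\tau_w-\sigma_w)d_w=\Delta$. Hence $\sum_w\sigma_wd_w=-\Delta/2\le0$, and

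$$\sum_w\lambda^\tau_w\psi(f_w(\tau))\ge\frac\Delta{32}-\frac\Delta{64}\ge\frac{h^2(\lambda^\tau,\sigma)}{64}.\tag{9}$$

Now let $\tau\sim\bar{\mathsf P}$. Since $\mathbb E\lambda^\tau=\lambda$, convexity gives $h^2(\lambda,\sigma)\le\mathbb Eh^2(\lambda^\tau,\sigma)$. By the triangle inequality for $h$,

$$\sum_w\lambda_wh^2(\mathsf P_w,\bar{\mathsf P})=\mathbb Eh^2(\lambda^\tau,\lambda)\le4\,\mathbb Eh^2(\lambda^\tau,\sigma).$$

Taking expectations in (9) finishes the proof. ∎

*Convexity.* Parametrize the scores by $F_w(\tau)=\xi(\tau)f_w(\tau)$ and $G_w(\tau)=\pi(\tau)g_w(\tau)$, taking a score to be zero where its multiplier vanishes. The requirements become

$$|F_w|\le\xi/4,\qquad|G_w|\le\pi/4,\qquad\sum_w\sigma_wF_w\le0,\qquad\sum_w\sigma_wG_w\le0.$$

So the designs form a compact convex set. Moreover,

$$\mathbb E_{\pi',\xi}\psi(f_w)=\sum_\tau\pi'(\tau)\Big(F_w(\tau)-\frac{4F_w(\tau)^2}{\xi(\tau)}\Big),$$

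with $0/0=0$. This is concave in the design, and it is continuous because $F_w^2/\xi\le\xi/16$. The same holds for the term in $g_w$. All other terms of (4) are affine. Therefore the *violation*, meaning the left side of (4) minus the right side, is continuous and convex in the design.

*Reduction to averages.* By compactness, it suffices to satisfy (4) for each finite family of triples $(w,\pi',\nu')$. For a continuous convex–concave function on a product of compact convex sets, min–max equals max–min (Sion, 1958). It thus suffices to show that, for each probability distribution on the family, some design has nonpositive average violation.

Fix such a distribution, and let $\lambda$ be its marginal on $W$. Let $\pi_w$ and $\nu_w$ be the conditional mixtures of $\pi'$ and $\nu'$ given $w$, chosen arbitrarily if $\lambda_w=0$. For fixed $w$, the violation is an affine function of $\pi'$ plus an affine function of $\nu'$. Its average therefore equals the $\lambda$-average at the triples $(w,\pi_w,\nu_w)$.

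*Choice of design.* Take

$$\pi=\sum_w\lambda_w\pi_w,\qquad\xi=\sum_w\lambda_w\nu_w,\qquad\xi_w=\nu_w,\qquad m=\tilde\mu^H(\pi,\xi).$$

Obtain $f$ from Lemma 3 for the laws $\mathsf P_{\pi_w,\xi}$, and $g$ for the laws $\mathsf P_{\pi,\nu_w}$. Both families have average $\mathsf P_{\pi,\xi}$. Put

$$\beta_w=h^2(\mathsf P_{\pi_w,\xi},\mathsf P_{\pi,\xi})+h^2(\mathsf P_{\pi,\nu_w},\mathsf P_{\pi,\xi}).$$

The term involving $u$ averages to zero, because $\sum_w\lambda_w\tilde\mu^H(\pi_w,\xi)=m$. Apply Lemma 1 with $(\pi_0,\pi_1,\nu_0,\nu_1)=(\pi,\pi_w,\xi,\nu_w)$. The average violation is at most

$$\sum_w\lambda_w\Big(\varepsilon_0\sqrt{8\beta_w}+3D\beta_w-\frac{\beta_w}{256\eta}\Big)-1024\eta\varepsilon_0^2.$$

This is nonpositive, since $3D\le1/(512\eta)$ and $\varepsilon_0\sqrt{8\beta_w}\le\beta_w/(512\eta)+1024\eta\varepsilon_0^2$. ∎

#### A.1.3 PROOF OF THEOREM 1

By Lemma 2 the algorithm is well defined. Let $\mathbb E_t$ condition on everything before the two episodes of iteration $t$, including $\nu_t$. Put

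$$Y_{t,w}=\mathbb E_t\big[\psi(f_{t,w}(\tau_t^E))+\psi(g_{t,w}(\tau_t))\big].$$

Inequality (4) with $\pi'=\pi_E$ and $\nu'=\nu_t$ reads

$$\langle w,\mu^H(\pi_E,\xi_{t,w})-\mu^H(\pi_t,\nu_t)\rangle\le\langle w-u_t,\mathbb E_tz_t\rangle+\frac{Y_{t,w}}\eta+1024\eta\varepsilon_0^2.\tag{10}$$

*The score terms.* We have $|X_{t,w}|\le\frac12$, and by (3) each normalizing constant in the weight update is at most one. Since $\sigma_{T+1,w}\le1$, it follows that $\prod_t(1+X_{t,w})\le|W|$.

For $x=f+g$ with $|f|,|g|\le\frac14$,

$$\frac1{1+x}\le1-x+2x^2\le1-\psi(f)-\psi(g).$$

Thus $\mathbb E_t(1+X_{t,w})^{-1}\le e^{-Y_{t,w}}$. So $\prod_{s\le t}e^{Y_{s,w}}/(1+X_{s,w})$ is a nonnegative supermartingale starting at one. By Markov's inequality and a union bound, with probability at least $1-\zeta/4$,

$$\sum_tY_{t,w}\le\log\frac{4|W|^2}\zeta\qquad\text{for all }w\in W.\tag{11}$$

*The linear terms.* We use the gradient descent argument of Zinkevich (2003). Let $a=1/(D\sqrt T)$. Projection is nonexpansive and $\|z_t\|\le D$, so

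$$2a\langle w-u_t,z_t\rangle\le\|w-u_t\|^2-\|w-u_{t+1}\|^2+a^2D^2.$$

Summing gives $\sum_t\langle w-u_t,z_t\rangle\le D\sqrt T$.

The vectors $d_t=\mathbb E_tz_t-z_t$ are martingale differences of norm at most $D$. For such sequences in Euclidean space, Pinelis (1994, Theorem 3.5) gives $\Pr(\|\sum_td_t\|\ge x)\le2e^{-x^2/(2TD^2)}$. Azuma's inequality gives $\Pr(-\sum_t\langle u_t,d_t\rangle\ge x)\le e^{-x^2/(2TD^2)}$. Take $x=D\sqrt{2T\log(4/\zeta)}$. With probability at least $1-3\zeta/4$,

$$\sum_t\langle w-u_t,\mathbb E_tz_t\rangle\le D\sqrt T+2x\le4D\sqrt{T\log(4/\zeta)}\qquad\text{for all }w\in W.\tag{12}$$

*Conclusion.* Let $\bar\xi_w$ be the uniform mixture of the $\xi_{t,w}$. Let $\bar\mu$ and $\bar\mu^H$ be the averages of $\mu(\pi_t,\nu_t)$ and $\mu^H(\pi_t,\nu_t)$. By (5) and (10)–(12),

$$\langle w,\mu^H(\pi_E,\bar\xi_w)-\bar\mu^H\rangle\le\frac\varepsilon4+\frac\varepsilon8+\frac\varepsilon8=\frac\varepsilon2\qquad\text{for all }w\in W.$$

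Given a unit vector $v$, choose $w\in W$ within $\varepsilon/(4D)$ of it. Replacing $w$ by $v$ in the first argument costs at most $\varepsilon/4$. Removing the truncation also costs at most $\varepsilon/4$, because both tails lie in $\gamma^H\mathcal C$.

So for every unit $v$, some $y\in K_E$ has $\langle v,y-\bar\mu\rangle\le\varepsilon$. If (6) failed, the unit vector from $\bar\mu$ toward its projection on the closed convex set $\overline{K_E}$ would contradict this. Finally, (7) follows from (5). ∎

### A.2 PROOFS OF THE RESULTS IN SECTION 5

Throughout, *cost* means negative value. The symbol $\bot$ denotes an absorbing state with feature zero. All nonabsorbing states have feature zero. Expert actions that are not specified are fixed and do not depend on the hidden index.

#### A.2.1 PROOF OF THEOREM 2

We give one family of instances for each term. The maximum of the three bounds is at least a third of their sum.

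Each family has a fixed model, a finite list of stationary adversaries, and a hidden index that determines $w^*$ and $\pi_E$. The expert's worst-case value is the same over the list as over all adversaries. The attacker always best-responds within the list.

Call a policy *good* if its worst-case value over the list is at least the expert's minus $\varepsilon$. Guarantee (ii) supplies a good policy. So does guarantee (i), by (8) and concavity applied to the uniform mixture. We show that a good policy determines the hidden index.

**Family 1: the term $D^2/\varepsilon^2$.** There are no perturbations. From one initial state, two actions lead to absorbing states with features $\mathbf 0$ and $\mathbf 1$. Let $a=4\varepsilon/(\gamma D)\le\frac12$. The reward vector is $\pm\mathbf 1/\sqrt k$, and the corresponding expert takes the second action with probability $(1\pm a)/2$.

If a good policy takes that action with probability $q$, then $\pm(q-\frac12)\ge a/4$. This determines the sign. Each iteration supplies one Bernoulli sample, and the two Bernoulli laws have relative entropy at most $4a^2$. Pinsker's inequality gives $\frac13\le\sqrt{2Ta^2}$, as required.

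**Directions for the other two families.** Put

$$d=\lfloor k/2\rfloor\ge k/3,\qquad\kappa=\frac{(1-\gamma)\varepsilon_0}{16},\qquad\Gamma=\frac{\gamma\kappa}{2(1-\gamma)},\qquad\alpha=\frac{25\varepsilon}\Gamma\le\frac{1600\varepsilon}{\varepsilon_0}.$$

Choose a maximal subset of $[0,1]^d$ with pairwise distances at least $\sqrt{3d\alpha/2}$, and let $M$ be its size. Balls of that radius around its points cover the cube. Each has volume at most $(3\pi e\alpha)^{d/2}$, so $M\ge(26\alpha)^{-d/2}$. For small $c$ we have $\alpha\le1$, $M\ge8$ and

$$\log M\ge\frac k{12}\log\frac{\varepsilon_0}\varepsilon.\tag{13}$$

Map each chosen point $\theta$ to $d^{-1/2}(\cos\theta_l,\sin\theta_l)_{l\le d}$, adding a zero coordinate if $k$ is odd. This gives nonnegative unit vectors $v_1,\dots,v_M$. Since $\frac12\le\cos x\le1-x^2/3$ on $[-1,1]$,

$$\tfrac12\le\langle v_i,v_j\rangle\le1-\alpha/2\qquad(i\ne j).\tag{14}$$

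For $0\le t\le8\kappa$, the vector $tv_i$ lies in $[0,1]^k$ and has norm at most $(1-\gamma)\varepsilon_0$. We allow absorbing states with these features to be displayed as themselves or as $\bot$, which respects (1).

The hidden index $j$ is uniform on $[M]$, and $w^*=-v_j$. By Fano's inequality, identifying $j$ with probability $2/3$ requires mutual information at least

$$\tfrac23\log M-\log2\ge\tfrac13\log M.\tag{15}$$

Both families start in the same way. Give a finite label set $\mathcal I$ any cyclic group structure. The initial state is uniform on $\{\mathrm{safe}_r,\mathrm{open}_r:r\in\mathcal I\}$. A safe state cannot be perturbed. An open state may be displayed as itself or as any safe state.

The listed adversary $\nu_\iota$, for $\iota\in\mathcal I$, displays $\mathrm{open}_r$ as $\mathrm{safe}_{r+\iota}$ and displays $\bot$ whenever it can. Under every $\nu_\iota$ the first display is a uniform safe state. Given that display, the true state is safe or open with equal probability.

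Actions are pairs $(b,x)$ with $b\in\mathcal I$. The first action *echoes* if $b$ is the subscript of the display.

**Family 2: the term $k\varepsilon_0^2\varepsilon^{-2}\log(\varepsilon_0/\varepsilon)$.** Let $\mathcal I=[M]\times[M]\times\{\pm1\}$ and $x\in\{\pm1\}^M$. For $\iota=(i,l,\omega)$ put

$$C_\iota(x)=2+\omega\big(x_l-\alpha\mathbb 1[l=i]\big)\in[0,4].$$

The first action leads to an absorbing state. From $\mathrm{safe}_r$, its feature is $0$ if $b=r$ and $8\kappa v_1$ otherwise. From $\mathrm{open}_r$, its feature is $\kappa C_\iota(x)v_i$, where $\iota=(i,l,\omega)=b-r$.

Expert $j$ echoes and draws $x$ from $\mathsf Q_j(x)=2^{-M}(1+\alpha x_j)$. Under any adversary, its cost is an average over labels of

$$\Gamma\langle v_j,v_i\rangle\big(2+\omega\alpha(\mathbb 1[l=j]-\mathbb 1[l=i])\big).$$

This equals $2\Gamma$ if $i=j$. Otherwise, by (14), it is at most $\Gamma(1-\alpha/2)(2+\alpha)\le2\Gamma$. So the expert's worst-case cost is $2\Gamma$, and it is attained in the list.

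Now take any policy, under $\nu_\iota$ with $\iota=(j,l,\omega)$. Given the first display and action, an echo costs $\Gamma C_\iota(x)$. Any other action costs at least $4\Gamma\ge\Gamma C_\iota(x)$, from the safe case alone.

Let $\bar x$ be the policy's mean of $x$ under a uniform safe display, and let $\mathbf e_j$ be the $j$th coordinate vector. Maximizing over $l$ and $\omega$ shows that the policy's worst-case cost is at least $2\Gamma+\Gamma\|\bar x-\alpha\mathbf e_j\|_\infty$. A good policy thus has $\|\bar x-\alpha\mathbf e_j\|_\infty\le\alpha/25$, which determines $j$.

The observer's own record has the same law under every listed adversary, so it carries no information about $j$. An expert record under any probe can be simulated from one sample of $\mathsf Q_j$. The relative entropy of $\mathsf Q_j$ to the uniform law is at most $\alpha^2$. Hence the total information is at most $T\alpha^2$. Now apply (13) and (15).

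**Family 3: the term $kD\varepsilon^{-1}\log(\varepsilon_0/\varepsilon)$.** Let $\mathcal I=[M]$, $x\in\{\pm1\}$ and $p=25\varepsilon/(\gamma^2D)\le1$.

The first action leads to a state $(i,y)$. The tag $y$ is drawn independently. It is blank with probability $1-p$ and otherwise uniform on $\{\pm1\}^M$. From $\mathrm{open}_r$ we set $i=b-r$. From $\mathrm{safe}_r$ we set $i=\mathrm{ok}$ if $b=r$, and $i=\mathrm{bad}$ otherwise. The state $(i,y)$ may be displayed as itself or as $(\mathrm{ok},y)$, and the listed adversaries choose the latter.

The second action leads to an absorbing state. Its feature is $0$ if $i=\mathrm{ok}$ and $8\kappa v_1$ if $i=\mathrm{bad}$. For $i\in[M]$, call the action a *miss* if $y$ is not blank and $x\ne y_i$. A miss leads to an unperturbable state with feature $\mathbf 1$. Otherwise the feature is $2\kappa v_i$.

Expert $j$ first echoes, and then plays $x=y_j$ if the tag is not blank. Label $j$ costs it $2\gamma\Gamma$. Any other label costs at most

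$$2\gamma\Gamma(1-\alpha/2)+p\gamma^2D/2=2\gamma\Gamma-25\gamma\varepsilon+12.5\varepsilon\le2\gamma\Gamma.$$

The label is fixed before the tag is drawn. So the expert's worst-case cost over all adversaries is $2\gamma\Gamma$, attained by $\nu_j$.

For any policy, the first two displays and actions have the same law under all listed adversaries. Let $q_j$ be the probability that its second action has $x\ne y_j$, given that $y$ is not blank. We have

$$\langle v_j,\mathbf 1\rangle-2\kappa\ge\sqrt{k/3}-\sqrt k/8\ge2\sqrt k/5.$$

Thus, under $\nu_j$ and after an echo, playing $x\ne y_j$ adds at least $\gamma^2D/5=5\varepsilon/p$ to the conditional cost. Failing to echo costs at least $4\gamma\Gamma$, which exceeds $2\gamma\Gamma+5\varepsilon$ for small $c$. The total cost is therefore at least $2\gamma\Gamma+5\varepsilon q_j$, and a good policy has $q_j\le\frac15$. Since $q_i+q_j\ge\frac12$ for $i\ne j$, this determines $j$.

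It remains to bound the information, and we may reveal the true states in every probe. Given the past and the earlier part of an episode, only one bit of that episode has a law that depends on $j$. For the expert, it is the sign in the second action. For the observer, it is whether a miss occurs. Each bit is constant when the tag is blank. By the chain rule, the total information is at most $2Tp\log2$. Now apply (13) and (15). ∎

#### A.2.2 PROOF OF PROPOSITION 1

Let $\kappa=(1-\gamma)\varepsilon_0/\sqrt2\le1$. The initial state is uniform on $\{x_1,x_2,y_1,y_2\}$, and $o$ is a further state. Set $B(x_i)=\{x_i,o\}$, $B(y_i)=\{y_i,x_i,o\}$ and $B(o)=\{o\}$.

The actions are $a_1,a_2,b_1,b_2$. From $y_i$ or $o$, every action leads to $\bot$. From $x_i$, the actions $a_i,a_{3-i},b_1,b_2$ lead to absorbing states with features $0$, $\kappa(1,1)$, $\kappa(0,1)$ and $\kappa(1,0)$, respectively. Absorbing states may be displayed as themselves or as $\bot$.

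For $j\in\{1,2\}$ let $w^*=-\mathbf e_j$. Expert $j$ plays $a_i$ on seeing $x_i$ and $b_j$ on seeing $o$. Its cost is zero under every adversary. It is therefore optimal, and the identity map is an optimal adversary for it. Demonstrations under the identity have the same law for both values of $j$.

Against any policy, let the attacker show at $x_i$ the more costly of the displays $x_i$ and $o$. At $y_i$ it shows the other one, and afterwards it shows $\bot$. This is an exact best response. The first display is $x_1$, $x_2$ or $o$ with probabilities $\frac14,\frac14,\frac12$, whatever $j$ is. Hence the law of the output does not depend on $j$.

Finally, consider the adversary whose first display is always $o$. Averaged over $j$, every action costs $\gamma\kappa/(4(1-\gamma))\ge\gamma\varepsilon_0/6$. So every output loses at least this much for some $j$. For one of the two values of $j$, this happens with probability at least $1/2$. ∎
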